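\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[MEAN DIVERGENCE INEQUALITIES]{A SHORT PROOF OF TANEJA'S INEQUALITIES AMONG MEAN DIVERGENCE MEASURES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Differences of means; Csisz\'ar's $f$-divergence; Hellinger discrimination; Triangular discrimination; Information inequalities.}
\subjclass[2020]{94A17; 26E60}

\begin{document}

\begin{abstract}
For finite probability distributions with positive entries, Taneja proved a chain of inequalities among five divergences built from the \textit{harmonic}, \textit{geometric}, \textit{arithmetic} and \textit{square-root means}, and a second chain among five \textit{auxiliary divergences}. We obtain both chains from one observation: the pairs of means $(S,A)$, $(A,A)$, $(S,G)$, $(A,G)$ have decreasing sums and decreasing products. The proof uses elementary algebra and one computation of a first derivative. It needs no convexity and no search for extrema.
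\end{abstract}

\maketitle

\section{Classical Means and Their Differences}

For $a,b>0$, the power means of orders $-1$, $0$, $1$ and $2$ are the \textit{harmonic}, \textit{geometric}, \textit{arithmetic} and \textit{square-root means}
\[
H=\frac{2ab}{a+b},\qquad G=\sqrt{ab},\qquad A=\frac{a+b}{2},\qquad S=\sqrt{\frac{a^2+b^2}{2}}.
\]
Put $d=(a-b)/2$, so that $a=A+d$ and $b=A-d$. Then
\begin{equation}\label{squares}
S^2=A^2+d^2,\qquad G^2=A^2-d^2,\qquad H=A-\frac{d^2}{A}.
\end{equation}
In particular, $S>A>G>0$ when $a\neq b$. The identities \eqref{squares} also put four differences of means over a common numerator:
\begin{equation}\label{four}
\begin{aligned}
S-A&=\frac{d^2}{S+A}, &\qquad \frac{A-H}{2}&=\frac{d^2}{A+A},\\[4pt]
\frac{S-G}{2}&=\frac{d^2}{S+G}, & A-G&=\frac{d^2}{A+G}.
\end{aligned}
\end{equation}

\section{Divergence Measures from Differences of Means}

For $n\geqslant2$, write $\Gamma_n$ for the set of vectors $P=(p_1,\dots,p_n)$ with positive entries adding up to $1$. Given $P,Q\in\Gamma_n$ and two of the means above, say $X$ and $Y$, set
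\[
M_{XY}(P\|Q)=\sum_{i=1}^n\bigl[X(p_i,q_i)-Y(p_i,q_i)\bigr].
\]
Taneja \cite{tan1} compares $M_{SA}$, $M_{SH}$ and $M_{SG}$ with two older measures of the same form.

\medskip
\textbf{$\bullet$ Hellinger discrimination}
\[
h(P\|Q)=M_{AG}(P\|Q)=\frac12\sum_{i=1}^n\bigl(\sqrt{p_i}-\sqrt{q_i}\bigr)^2 .
\]

\textbf{$\bullet$ Triangular discrimination}
\[
\Delta(P\|Q)=2M_{AH}(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2}{p_i+q_i}.
\]

Further inequalities for the underlying differences of means are given by Taneja \cite{tan2,tan3}, Kouba \cite{kou}, and Shi, Li and Zhang \cite{slz}.

Our purpose is a short, self-contained proof of the main result of \cite{tan1}, its Theorem 5.1. That theorem orders these five measures, and also the five auxiliary measures defined next.

\section{Csisz\'ar's $f$-Divergence and Auxiliary Divergences}

For a differentiable function $f:(0,\infty)\to\mathbb R$ and $P,Q\in\Gamma_n$, put
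\[
C_f(P\|Q)=\sum_{i=1}^n q_i\,f\Bigl(\frac{p_i}{q_i}\Bigr),\qquad
E_f(P\|Q)=\sum_{i=1}^n (p_i-q_i)\,f'\Bigl(\frac{p_i}{q_i}\Bigr).
\]
When $f$ is convex and $f(1)=0$, these are Csisz\'ar's \textit{$f$-divergence} \cite{csi} and Dragomir's upper bound for it \cite{dra}. We use only their definitions. The \textit{auxiliary divergence} of \cite{tan1} is the gap $\xi_f=E_f-C_f$. Since $p_i-q_i=q_i(p_i/q_i-1)$, it can be written
\begin{equation}\label{aux}
\xi_f=C_{\tilde f},\qquad\text{where}\quad \tilde f(x)=(x-1)f'(x)-f(x).
\end{equation}

From now on the means and $d$ are evaluated at $(a,b)=(x,1)$ and regarded as functions of $x>0$. The means are homogeneous of degree one, so $M_{SA}$, $M_{SH}$, $\Delta$, $M_{SG}$ and $h$ are the measures $C_f$ generated by
\begin{gather*}
f_{SA}=S-A,\qquad f_{SH}=S-H,\qquad f_\Delta=2(A-H),\\
f_{SG}=S-G,\qquad f_h=A-G.
\end{gather*}
The corresponding measures $\xi_f$ are denoted by $\xi_{SA}$, $\xi_{SH}$, $\xi_\Delta$, $\xi_{SG}$ and $\xi_h$.

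\section{Inequalities among Mean and Auxiliary Divergences}

\begin{theorem}[Taneja {\cite[Theorem 5.1]{tan1}}]\label{main}
Let $n\geqslant 2$ and $P,Q\in\Gamma_n$. With every measure evaluated at $(P\|Q)$,
\begin{equation}\label{chainM}
M_{SA}\leqslant\frac13M_{SH}\leqslant\frac14\Delta\leqslant\frac12M_{SG}\leqslant h
\end{equation}
and
\begin{equation}\label{chainXi}
\xi_{SA}\leqslant\frac13\xi_{SH}\leqslant\frac14\xi_\Delta\leqslant\frac12\xi_{SG}\leqslant\xi_h .
\end{equation}
\end{theorem}

We need two propositions. The first compares the pairs of means that occur in the denominators of \eqref{four}.

\begin{proposition}\label{pairs}
For $x>0$, $x\neq1$,
\begin{equation}\label{sums}
S+A>A+A>S+G>A+G
\end{equation}
and
\begin{equation}\label{products}
S\cdot A>A\cdot A>S\cdot G>A\cdot G .
\end{equation}
\end{proposition}

\begin{proof}
In each line the two outer inequalities say that $S>A$. For the middle ones, \eqref{squares} gives $2A^2=S^2+G^2$, and hence
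\[
(2A)^2-(S+G)^2=2(A^2-SG)=(S-G)^2>0. \qedhere
\]
\end{proof}

The second shows where the products enter.

\begin{proposition}\label{weight}
Let $X,Y\in\{S,A,G\}$, not necessarily distinct, and let $f=d^2/(X+Y)$. Then, for all $x>0$,
\[
\tilde f=\frac{A}{XY}\cdot\frac{d^2}{X+Y}.
\]
\end{proposition}

\begin{proof}
By \eqref{squares}, $X^2=A^2+td^2$ with a constant $t\in\{1,0,-1\}$. Since $A'=d'=\frac12$, we get $2XX'=A+td$. Multiply by $d$, and use $2d=x-1$ and $A-d=1$:
\[
(x-1)XX'=Ad+X^2-A^2=X^2-A .
\]
Thus $(x-1)X'=X-A/X$. Adding the same identity for $Y$ and dividing by $X+Y$ gives
\[
(x-1)\frac{X'+Y'}{X+Y}=1-\frac{A}{XY}.
\]
As $(x-1)(d^2)'=2d^2$, the quotient rule yields
\[
(x-1)f'=2f-\Bigl(1-\frac{A}{XY}\Bigr)f=f+\frac{A}{XY}\,f. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{four}, the functions $f_{SA}$, $\frac14f_\Delta$, $\frac12f_{SG}$, $f_h$ equal $d^2/(X+Y)$ for
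\[
(X,Y)=(S,A),\quad (A,A),\quad (S,G),\quad (A,G),
\]
respectively. Let $x\ne1$. Along this list $X+Y$ decreases, by \eqref{sums}, so
\[
f_{SA}<\tfrac14f_\Delta<\tfrac12f_{SG}<f_h .
\]
By \eqref{products}, $XY$ decreases as well, so Proposition \ref{weight} gives
\[
\tilde f_{SA}<\tfrac14\tilde f_\Delta<\tfrac12\tilde f_{SG}<\tilde f_h .
\]
Next, $S-H=(S-A)+(A-H)$, that is,
\begin{equation}\label{average}
\tfrac13f_{SH}=\tfrac13\cdot f_{SA}+\tfrac23\cdot\tfrac14f_\Delta .
\end{equation}
The same identity holds with tildes, because $f\mapsto\tilde f$ is linear. Being weighted averages, $\frac13f_{SH}$ and $\frac13\tilde f_{SH}$ lie strictly between the first two members of their respective chains. At $x=1$ all ten functions vanish.

Put $x=p_i/q_i$, multiply by $q_i$ and sum over $i$. The first chain becomes \eqref{chainM} and, by \eqref{aux}, the second becomes \eqref{chainXi}.
\end{proof}

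\begin{remark}
\leavevmode
\begin{itemize}
\item[(i)] If $P\neq Q$, then $p_i/q_i\neq1$ for some $i$, and the proof shows that all eight inequalities are strict.
\item[(ii)] For each $n\geqslant2$ the constants are best possible. Fix $Q$ and let $P\to Q$ with $P\neq Q$. At every point $x=p_i/q_i$ we have $X+Y\to2$ and $A/(XY)\to1$. By \eqref{four}, Proposition \ref{weight} and \eqref{average}, each member of \eqref{chainM} and \eqref{chainXi} is therefore asymptotic to $\frac18\sum_i(p_i-q_i)^2/q_i$. So the ratio of any two members tends to $1$.
\end{itemize}
\end{remark}

\section{Comparison with Earlier Proofs}

The proof in \cite{tan1} starts from the second derivatives of the five generators. Using the inequalities of Csisz\'ar and Dragomir, it shows that a bound on $f_1''/f_2''$ passes to both $C_f$ and $\xi_f$. It then differentiates four such ratios and finds the extremum of each by a sign analysis. The argument above does without the second derivatives, the transfer principle and the four extremal problems. Taneja's method also orders the second derivatives themselves. That is not part of the theorem, and we do not reprove it.

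The pointwise form of \eqref{chainM} is proved by the same method in \cite[Theorem 3.1]{tan2}. The extension to seven means in \cite{tan3} again uses ratios of second derivatives, and for some links it squares and factors polynomials in $\sqrt x$. Kouba's sharp bounds for ratios of differences of power means \cite[Theorem 3.1]{kou} include $S-G\leqslant2(A-G)$, which is the last link of \eqref{chainM}. Shi, Li and Zhang \cite{slz} obtain refinements through Schur-geometric convexity. For \eqref{chainXi} we know of no earlier approach other than comparing second derivatives.

Several of our ingredients are not new. Rationalizing a difference of square roots, as in \eqref{four}, and the inequalities $S+G\leqslant 2A$ and $SG\leqslant A^2$ are folklore. Summing a pointwise inequality between generators is the standard device that Sason and Verd\'u \cite{sav} call \textit{functional domination}. The four cases of Proposition \ref{weight} that we use agree with closed forms for $\xi_{SA}$, $\xi_\Delta$, $\xi_{SG}$ and $\xi_h$ computed one at a time in \cite[Section 4]{tan1}, although those forms play no part in the proof given there. What we add is the common description by pairs $(X,Y)$, with $\Delta$ attached to the pair $(A,A)$. It reduces both chains to Proposition \ref{pairs}.

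\section{Refinement of the Two Chains}

Taneja also compares the differences between members of \eqref{chainM}, in \cite[Theorem 7.1]{tan1}, by reducing each comparison to $\frac14\Delta\leqslant\frac12M_{SG}$. We record his reduction in a condensed form, which applies to \eqref{chainXi} too.

\begin{theorem}
Let $P,Q\in\Gamma_n$, and let $m_1,\dots,m_5$ be the five members, from left to right, of \eqref{chainM} or of \eqref{chainXi}. Then
\[
m_3-m_2\leqslant\frac{m_5-m_4}{3}\leqslant\frac{m_5-m_2}{4}\leqslant\frac{m_5-m_3}{3}\leqslant m_4-m_2 .
\]
\end{theorem}

\begin{proof}
Put $u=m_3-m_2$ and $v=m_4-m_3$. Both $C_f$ and $\xi_f$ are linear in $f$. Hence \eqref{average} gives $m_1=m_3-3u$, and $f_{SG}=f_{SA}+f_h$ gives $m_5=2m_4-m_1=m_3+3u+2v$. The five quantities in the statement are therefore
\[
u,\qquad u+\tfrac13v,\qquad u+\tfrac12v,\qquad u+\tfrac23v,\qquad u+v,
\]
and $v\geqslant0$ by Theorem \ref{main}.
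\end{proof}

\end{document}
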